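\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\fstar}{f_*}
\newcommand{\bG}{\overline{G}}
\newcommand{\dd}{\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\title{\Large {\bf The symmetric equilibrium of the $N$-player}\\[2mm]
{\bf silent duel as a mixture of fair bets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the silent duel each of $N\geq 2$ identical players selects his own
probability of being eliminated, and the boldest survivor wins. If nobody
survives, the winner is drawn by lot. Hilhorst and Appert-Rolland found an
explicit symmetric Nash equilibrium of this game, and Alpern and Howard
shortened its derivation. We give a simpler proof of the theorem of Hilhorst
and Appert-Rolland. A player draws a label from a polynomial density and
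takes the reciprocal of that density as his probability of survival. The
surviving labels are then uniformly distributed, and every label is a fair
bet. No differential equation is solved, and only polynomials are integrated.
The construction also yields an equilibrium for any zero-sum list of prizes
that is nonincreasing and nonconstant, when the eliminated players are placed
last in random order.
\end{abstract}


\section{Introduction}

Contests that reward both daring and survival are a classical subject of game
theory. Their equilibria are usually obtained in two stages: one derives a
candidate from an indifference condition, and then checks that the candidate
is a probability distribution and resists all deviations. For the game studied
here a single direct construction replaces both stages.

The game has $N\geq 2$ players and is played as follows.

\begin{enumerate}
\item The players simultaneously announce numbers $x_1,\ldots,x_N\in[0,1]$.
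\item Independently of the others, player $j$ survives with probability
$1-x_j$ and is otherwise eliminated.
\item The survivor with the highest number wins, ties being settled by a fair
draw. If there is no survivor, a fair draw is held among all $N$ players.
\item Each loser pays one unit to the winner.
\end{enumerate}

A {\it strategy\,} is any probability distribution on $[0,1]$ from which a
player draws his number, independently of the other players. It is a
{\it symmetric Nash equilibrium\,} if, when everybody uses it, no player can
raise his expected gain by switching alone to another strategy.

The case $N=2$ is the classical silent duel \cite{dresher1961}. Hilhorst and
Appert-Rolland \cite{har2018} proved that for every $N\geq 2$ the strategy with
density
\begin{equation}
\fstar(x)=
\begin{cases}
\dfrac{1}{N^{2-2b}\,(1-x)^{3-b}\,(N-x)^{b}}\,, & 0\leq x\leq a,\\[4mm]
0, & a<x\leq 1,
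\end{cases}
\label{result}
\end{equation}
where $a=\frac{N}{N+1}$ and $b=\frac{N-2}{N-1}$, is a symmetric Nash
equilibrium. This is the theorem that we prove. The whole proof is contained
in section \ref{secgain} and subsections \ref{secstrategy}--\ref{secend}, and
it uses no result from the literature. We first describe the existing proofs
and the origin of the ideas in ours.


\subsection{Earlier proofs}

In \cite{har2018} the indifference condition is differentiated three times.
The resulting nonlinear second-order differential equation is solved, and
three constants are determined by substituting back.

The shortest earlier treatment known to us, and the closest to ours, is due to
Alpern and Howard \cite{alpernhoward2019}. They work with a player's
{\it score,} which is his number if he survives and $-1$ otherwise. Supposing
that a symmetric equilibrium exists, they exclude atoms and gaps, solve the
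indifference condition for the distribution function of the score, and fix
the elimination probability by balancing the total payoff. Differentiation
then yields the candidate (\ref{result}). For existence one must still show
that this algebraic function integrates to one and that no deviation pays. The
arXiv version of \cite{alpernhoward2019} leaves these two points to a direct
calculation.

Our proof does not analyze a hypothetical equilibrium, and it never integrates
(\ref{result}). That formula is read off from the construction and plays no
part in showing that the strategy is an equilibrium. Alpern and Howard also
prove uniqueness among symmetric equilibria and allow a general consolation
prize when all players are eliminated. These results are not part of the
theorem of \cite{har2018}, and we do not reprove them.

The variant in which nothing is awarded when all players fail was studied in
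\cite{sakaguchi1978,henigoneill1992,presmansonin2006}, and a variant with a
penalty for failure in \cite{abraham2023}.


\subsection{Fair bets and rejection sampling}

The function $U$ used below appears in \cite{har2018} and is the score
distribution of \cite{alpernhoward2019}. In both papers it is an unknown to be
determined. We let the player draw its {\it value\,} $u$ first, and we use the
elimination step of the game as a rejection step, in the sense of von Neumann
\cite{vonneumann1951}, that makes $u$ uniform.

The other ingredients are also familiar. Quantile variables, and the expected
prize as a function of the quantile, are standard tools for rank-order
contests (see {\it e.g.} \cite{bayraktarzhang2019,nutzzhang2021}). Writing a
distribution of mean zero as a mixture of fair two-point bets is a classical
step in the Skorokhod embedding \cite{skorokhod1965}. Our contribution is the
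observation that these devices together solve the silent duel almost without
calculation.


\section{Expected gain against identical opponents}
\label{secgain}

Let players $2,\ldots,N$ use a common strategy without atoms, and let player~1
announce $x\in[0,1]$. With probability one no opponent ties with him. Write
$V$ for the probability that a given opponent is eliminated, and $U(x)$ for
the probability that this opponent is eliminated or has announced less
than~$x$.

If player 1 survives, he wins with probability $U(x)^{N-1}$. If he is
eliminated, he wins with probability $V^{N-1}/N$. A winning probability $P$ is
worth $NP-1$, so his expected gain is
\begin{equation}
\bG(x)=(1-x)\,g\big(U(x)\big)-x\,\big(1-V^{N-1}\big),
\qquad g(u)\equiv Nu^{N-1}-1.
\label{gain}
\end{equation}
Announcing $x$ thus amounts to placing a bet, with a gain on survival and a
loss on elimination.


\section{Construction of the Nash equilibrium}


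\subsection{A mixture of fair bets}
\label{secstrategy}

Let $v=N^{-1/(N-1)}$ be the zero of $g$ in $(0,1)$, and put
$\ell=1-v^{N-1}=1-1/N$. A bet that either pays $g\geq 0$ or costs $\ell$ is
fair when its probability of success is the reciprocal of $1+g/\ell$. We
therefore define
\begin{equation}
\rho(u)=1+\frac{g(u)}{\ell}\,, \qquad v\leq u\leq 1.
\label{rho}
\end{equation}
This polynomial increases strictly from $1$ to $N+1$. It is a probability
density on $[v,1]$, because $\int_v^1 g(u)\,\dd u=v-v^N=v\ell$ and hence
\begin{equation}
\int_v^1\rho(u)\,\dd u=(1-v)+v=1.
\label{norm}
\end{equation}
Our strategy is the following: {\it draw a label $u\in[v,1]$ with density
$\rho$ and announce}
\begin{equation}
X(u)=1-\frac{1}{\rho(u)}\,.
\label{strategy}
\end{equation}
The map $X$ increases continuously and strictly from $0$ to $a=N/(N+1)$. The
strategy therefore has no atoms, and its support is $[0,a]$.

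Let all opponents of player 1 use it. Each of them draws the label $s$ with
density $\rho(s)$ and then survives with probability $1/\rho(s)$, so that
\begin{equation}
\mbox{Prob}\,(\mbox{he survives with a label}\geq u)
=\int_u^1\rho(s)\,\frac{1}{\rho(s)}\,\dd s=1-u
\label{uniform}
\end{equation}
for $v\leq u\leq 1$. Taking complements gives $U(X(u))=u$ and, at $u=v$, also
$V=v$. Equation (\ref{gain}) becomes
\begin{equation}
\bG\big(X(u)\big)=\frac{g(u)-\big(\rho(u)-1\big)\,\ell}{\rho(u)}=0,
\label{fair}
\end{equation}
by the definition of $\rho$. Every $x\in[0,a]$ is thus a fair bet.


\subsection{Density of the strategy}
\label{secdensity}

Since $X'=\rho'/\rho^2$ and $\rho'(u)=N^2u^{N-2}$, the announced number
$x=X(u)$ has on $[0,a]$ the density
\begin{equation}
\frac{\rho(u)}{X'(u)}=\frac{\rho(u)^3}{\rho'(u)}
=\frac{1}{N^2\,(1-x)^3\,u^{N-2}}\,.
\label{density}
\end{equation}
The relation $\rho(u)=1/(1-x)$ is linear in $u^{N-1}$ and gives
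\begin{equation}
u^{N-1}=\frac{N-x}{N^2(1-x)}\,.
\label{label}
\end{equation}
With $u^{N-2}=(u^{N-1})^b$, expression (\ref{density}) is exactly the density
$\fstar(x)$ of (\ref{result}). The case $N=2$ needs no separate treatment:
there $\rho(u)=4u-1$, and (\ref{density}) is the classical $1/[4(1-x)^3]$.


\subsection{End of the proof}
\label{secend}

For $a\leq x\leq 1$ we have $U(x)=1$, and so
\begin{equation}
\bG(x)=(1-x)\,g(1)-x\,\ell .
\label{outside}
\end{equation}
This is strictly decreasing in $x$ and, by (\ref{fair}), vanishes at $x=a$.
Hence $\bG=0$ on $[0,a]$ and $\bG<0$ on $(a,1]$. Any strategy of player 1,
with or without atoms, earns an average of $\bG$. That average is at most
zero, and it equals zero for $\fstar$. Therefore $\fstar$ is a symmetric Nash
equilibrium for every $N\geq 2$, and the theorem is proved. \hfill$\square$


\subsection{Behavior for large $N$}

The two asymptotic results of \cite{har2018} follow quickly. Fix $\xi\leq 0$
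and put $x=a+\xi/N$, which lies in $[0,a]$ for large $N$. Then
$N(1-x)=a-\xi$, and (\ref{density}) and (\ref{label}) give
\begin{equation}
\frac{\fstar(x)}{N}=\frac{N}{N-x}\,\frac{u}{(a-\xi)^2}
\;\longrightarrow\;\frac{1}{(1-\xi)^2}\,, \qquad N\to\infty,
\end{equation}
because $v\leq u\leq 1$ and $v\to 1$. The mean announced number is the
probability of elimination, so
\begin{equation}
\langle x\rangle=v=N^{-1/(N-1)}
=1-\frac{\log N}{N}+O\!\left(\frac{\log^2N}{N^2}\right).
\end{equation}


\subsection{Several prizes}
\label{secprizes}

The normalization (\ref{norm}) expresses that the game is zero-sum: the gains
of the survivors offset the losses of the eliminated. The same balance serves
in \cite{alpernhoward2019} to determine the elimination probability. Once this
is recognized, the particular form of $g$ is no longer needed.

To see this, rank all $N$ players. The survivors come first, by decreasing
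number with ties settled by a fair draw, and the eliminated follow in
uniformly random order. Let place $k$ pay $p_k$, where
\begin{equation}
p_1\geq\cdots\geq p_N, \qquad p_1>p_N, \qquad p_1+\cdots+p_N=0.
\end{equation}
The original game has $p_1=N-1$ and $p_2=\cdots=p_N=-1$.

Let $g(u)$ now be the expected prize of the number $u\in[0,1]$ when it is
ranked, largest first, against $N-1$ independent uniform numbers in $[0,1]$.
This is a polynomial in $u$. It is nondecreasing on $[0,1]$, with
$g(0)=p_N<0<p_1=g(1)$, and so it is strictly increasing there and has a single
zero $v\in(0,1)$. Put
\begin{equation}
\ell=-\frac{1}{v}\int_0^v g(u)\,\dd u>0.
\end{equation}
Symmetry gives $\int_0^1 g(u)\,\dd u=0$, whence
$\int_v^1 g(u)\,\dd u=v\ell$. Thus (\ref{rho})--(\ref{strategy}) again define
a strategy without atoms, with support $[0,a]$ where now $a=p_1/(p_1+\ell)$,
and (\ref{uniform}) still holds.

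Give every eliminated player a new, independent label, uniform on $[0,v)$.
Ranking by labels then produces the required order, and by (\ref{uniform}) the
final labels of the opponents are independent and uniform on $[0,1]$. So
player 1 expects $-\ell$ if he is eliminated. If he survives, he expects $g(u)$
after announcing $X(u)$, and $g(1)$ after announcing any $x\geq a$. Equations
(\ref{fair}) and (\ref{outside}) follow unchanged, and the strategy
(\ref{strategy}) is a symmetric Nash equilibrium of this game as well.


\section{Conclusion}

We have reproved, for all $N\geq 2$, that the density (\ref{result}) of
Hilhorst and Appert-Rolland is a symmetric Nash equilibrium of the silent
duel. The proof rests on using one polynomial $\rho$ twice, as the density of
a player's label and as the reciprocal of his chance of survival. The two
factors cancel, which makes the surviving labels uniform, and $\rho$ is chosen
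so that each label is then a fair bet.

The construction also explains the main features of the formula. The cutoff
$a=N/(N+1)$ is the risk at which a bet paying the full prize $N-1$ against the
loss $1-1/N$ is just fair. The cube in the two-player density is the cube in
$\rho^3/\rho'$.


\end{document}
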